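# Which Annotations Allow Description Logic Statements to Be Contextualized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions that turn annotated Description Logic statements into ordinary axioms, translating one statement at a time and copying its annotation. Zimmermann and Giménez-García state that their function *NdTerms* is sound and preserves entailments when the annotation is model extensible and shares no term with the statements. We replace these hypotheses with an exact criterion. We work in their logic, with countably many terms, non-empty ontologies, and finite annotations that avoid the vocabulary reserved for the encoding. After small repairs, *NdTerms* is sound for a consistent annotation if and only if the annotation has an infinite model. In that case, a guarded variant preserves consistency, inconsistency, entailment and non-entailment. Otherwise, no function of this kind preserves both consistency and inconsistency of all (possibly infinite) ontologies, and no computable one does so for all finite ontologies. We also give exact consistency criteria for multiple and nested contexts.

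**Keywords:** Annotations, Contexts, Description Logic, Reification, Relativization

## 1 Introduction

A statement often comes with information about itself, such as who made it or when it was true. One way to reason with both is to change the logic. This is the route of McCarthy's contexts [2], Giunchiglia's local theories [3] and annotated logic programs [4]. The recent formalism Qiana [5] instead quotes formulas inside first-order logic. On the Semantic Web, it is common to keep the logic and rewrite the statement, as RDF reification, singleton properties [6] and NdFluents [7] do.

Zimmermann and Giménez-García [1] call such rewritings *contextualizations*. They ask that a contextualization be sound, preserve inconsistencies and preserve entailments, and they propose one for Description Logics (DLs), named *NdTerms*. Their soundness and entailment theorems have two hypotheses. The annotation must be *model extensible*, meaning that one of its models remains a model when arbitrary elements are added to the domain. It must also share no term with the statements. Multiple and nested annotations are left open. NdProperties [8] later carried the framework to RDF, but we know of no work that weakens these hypotheses.

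*We show that, for a consistent annotation, having an infinite model is sufficient for a repaired NdTerms to be sound, and necessary for any contextualization to be both sound and inconsistency preserving on all ontologies* (Theorem 1, under the conventions of Secs. 2 and 3). Disjointness of signatures is not needed. Under the same condition, a guarded variant preserves all entailments and non-entailments. For annotations without an infinite model, we determine which sets of axioms can still be encoded in this exact way, with finitely many axioms per statement (Theorem 6).

Relativization is a classical tool, which [1] adopts following [9]. Conditions on infinite models are familiar from the combination of theories by Nelson and Oppen [10], and the limits of such conditions are studied in [11]. Theorem 6 builds on Jeřábek's translation of finitary consequence relations into propositional logic [12].

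Sec. 2 fixes the logic and Sec. 3 the properties of interest. Sec. 4 defines the two functions, states the main theorem and proves its positive half. Sec. 5 treats several contexts. Sec. 6 proves the negative half, which concerns all other approaches. Sec. 7 discusses what remains.

## 2 Preliminaries

We use the DL of [1], over a set $\mathsf N$ of *terms* that we take to be countably infinite. A term $t$ may serve as an individual, a concept and a role (punning). An interpretation $\mathcal I$ with non-empty domain $\Delta^{\mathcal I}$ gives it three independent values $t^{\mathcal I_u}$, $t^{\mathcal I_c}$ and $t^{\mathcal I_r}$. Concepts and roles are given by

$$C,D ::= t \mid \bot \mid \top \mid \{t_1,\dots,t_k\} \mid \neg C \mid C\sqcup D \mid C\sqcap D \mid \exists R.C \mid \forall R.C \mid {\leq} n\,R.C \mid {\geq} n\,R.C,$$

$$R,S ::= t \mid \neg R \mid R\sqcup S \mid R\sqcap S \mid R^- \mid R\circ S \mid R^+ \mid C\times D .$$

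The semantics is the usual one, except that, as in [1], $R^+$ is the *reflexive*-transitive closure. We write $U$ for the universal role $\top\times\top$.

Axioms are inclusions $C\sqsubseteq D$ and $R\sqsubseteq S$, and assertions $C(a)$ and $R(a,b)$. An *ontology* $O$ is a possibly infinite set of axioms, and $\mathsf{Sig}(O)$ is the set of terms occurring in it. The *size* $|\mathcal I|$ of an interpretation is the cardinality of its domain. We need two standard facts.

**Lemma 1 (Löwenheim–Skolem).** *Every infinite interpretation satisfies the same axioms as some countably infinite interpretation.*

*Proof.* Expand the interpretation with a predicate for each of the countably many concepts and roles, and take a countably infinite elementary substructure. By induction, these predicates keep their meaning in it. Indeed, every constructor other than $R^+$ is first-order definable from its arguments, and $R^+$ is the union of the powers of $R$, each of which is first-order definable. Every axiom is a first-order sentence about these predicates. ∎

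**Lemma 2 (Compactness at bounded size).** *Let $m$ be a positive integer and $G$ a finite ontology. If all models of $F$ of size at most $m$ satisfy $G$, then the same is true of some finite subset of $F$.*

*Proof.* For each $k\le m$, the interpretations with domain $\{1,\dots,k\}$ form a product of finite discrete spaces, one for each term. This product is compact. An axiom has finitely many terms, so it defines a clopen subset. The sets defined by the axioms of $F$ have empty intersection with the closed set where $G$ fails, so finitely many of them already do. ∎

Taking $G=\{\top\sqsubseteq\bot\}$ shows that if $F$ has no model of size at most $m$, then some finite subset of $F$ has none.

## 3 Contextualization of Statements

As in [1], $\mathsf N$ is split into three infinite sets: the non-contextual terms $\mathsf N^{\mathsf{nc}}$, the contextual terms $\mathsf N^{\mathsf c}$ and the anchor terms $\mathsf N^{\mathsf a}$.

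**Definition 1 (Annotation).** An *annotation* $K$ is a finite set of assertions over $\mathsf N^{\mathsf{nc}}$ with a distinguished term $\mathbf a$, its *anchor*. An *annotated ontology* is a pair of a non-empty ontology and an annotation.

In [1], the terms of an annotation must also be connected to the anchor. We never use this requirement, and it can be met by adding valid assertions $U(\mathbf a,t)$.

*Example 1.* The annotation $\{(\forall U.\exists\,\mathtt{source}.\top)(\mathbf a)\}$ says that everything has a source. It has infinite models but is not model extensible, since a new element has no source. The annotation $\{(\forall U.\{c\})(\mathbf a)\}$ has only models of size 1. The annotation

$$\{\,(\forall U.({\leq}1\,r.\top\sqcap\exists (r^-)^+.\{c\}))(\mathbf a),\ \ (\exists r^+.\forall r.\bot)(c)\,\}$$

forces the domain to be a finite $r$-path. It has models of every finite size and no infinite one.

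**Definition 2 (Contextualization [1]).** A *contextualization* $f$ maps each axiom $\alpha$ and annotation $K$ to an ontology $f(\alpha,K)$, which is the union of a statement part and a context part, such that:

- the context part contains $K$ with the anchor replaced throughout by some term that occurs in the statement part;
- $\mathsf{Sig}(\alpha)$ injects into the signature of the statement part.

We put $f(O,K)=\bigcup_{\alpha\in O}f(\alpha,K)$. We call $f$ *finite-valued* if every $f(\alpha,K)$ is finite, and *computable* if an algorithm also produces this finite set.

Since $f(O,K)$ contains a copy of $K$, we have:

$$\text{if } f(O,K) \text{ has a model of size } \kappa, \text{ then so does } K. \tag{1}$$

**Definition 3 (Properties).** Fix $K$, and let $O,O'$ range over non-empty ontologies. For $K$, the function $f$:

- is *sound* if $f(O,K)$ is consistent whenever $O$ and $K$ are;
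- *preserves inconsistencies* if $f(O,K)$ is inconsistent whenever $O$ is;
- *preserves entailments* if $O\models O'$ implies $f(O,K)\models f(O',K)$;
- *preserves non-entailments* if the converse implication holds;
- is *exact* if it has all four properties.

We also use these notions with $O,O'$ restricted to a given class.

The first three properties come from [1]. The fourth is the usual conservativity requirement on translations [13]. The empty ontology has to be excluded: it entails $\top\sqsubseteq\top$, but its image is empty and so does not entail the copy of a non-trivial annotation.

## 4 The *NdTerms* Approach with Guards

We fix two link names $\mathtt{isContextualPartOf}$ and $\mathtt{isInContext}$ in $\mathsf N^{\mathsf c}$. Each annotation $K$ has its own anchor term $\mathfrak A(K)\in\mathsf N^{\mathsf a}$, two terms $\top_K,d_K\in\mathsf N^{\mathsf c}$, and an injective renaming $\mathsf{ren}_K:\mathsf N\to\mathsf N^{\mathsf c}$. All these terms are distinct, and the ranges of the renamings avoid them and each other. They can be produced by tagging strings with $K$.

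We write $t'$ for $\mathsf{ren}_K(t)$, and $\mathsf{Cx}(K)$ for $K$ with $\mathbf a$ replaced by $\mathfrak A(K)$. Thus $\mathsf{Cx}(K)$ has no contextual term, and its models have the same sizes as those of $K$.

### 4.1 Contextualization Functions

The concept $\top_K$ is the universe of the context, and $d_K$ is a default element of it. Let

$$\mathsf{Base}_K=\{\top_K(d_K),\ \mathtt{isInContext}(d_K,\mathfrak A(K))\}.$$

For a set $\Sigma$ of terms, the *declarations* $\mathsf{Decl}_K(\Sigma)$ consist of the following axioms for each $t\in\Sigma$:

$$t'\sqsubseteq\top_K,\qquad \top_K(t'),\qquad \exists t'.\top\sqsubseteq\top_K,\qquad \top\sqsubseteq\forall t'.\top_K,$$

$$\mathtt{isContextualPartOf}(t',t),\qquad \mathtt{isInContext}(t',\mathfrak A(K)).$$

To *guard* a concept is to intersect it with $\top_K$. To guard a role is to intersect it with $\top_K\times\top_K$.

**Definition 4 (Repaired *NdTerms*).** The expression $\rho_K(\alpha)$ is obtained from $\alpha$ by replacing each term $t$ with $t'$ and $\top$ with $\top_K$, and guarding every subexpression of the form $\neg C$, $\forall R.C$, ${\leq}n\,R.C$, ${\geq}n\,R.C$, $\neg R$ or $R^+$. We put

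$$f_{\mathsf{nd}}(\alpha,K)=\{\rho_K(\alpha)\}\cup\mathsf{Base}_K\cup\mathsf{Decl}_K(\mathsf{Sig}(\alpha))\cup\mathsf{Cx}(K).$$

This is the function of [1], extended to all terms, with three repairs. The next example shows what goes wrong without them.

*Example 2.*

1. Number restrictions are not guarded in [1]. The consistent axiom ${\leq}0\,r.\bot\sqsubseteq\{b\}$ then forces the whole domain to have one element. This contradicts the model extensible annotation $\{(\neg\{c\})(\mathbf a)\}$.
2. Without $\mathsf{Base}_K$, the inconsistent axiom $\top\sqsubseteq\bot$, which has no terms, becomes the consistent axiom $\top_K\sqsubseteq\bot$.
3. In [1], annotations may use the link names. The model extensible annotation $\{(\forall\,\mathtt{isInContext}^-.\bot)(\mathbf a)\}$ then contradicts every declaration.

One defect remains. The axiom $A\sqsubseteq A$ entails $B\sqsubseteq B$, but its image does not in general entail the declarations of $B$. So $f_{\mathsf{nd}}$ can only be expected to preserve entailments that introduce no new term.

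To remove this restriction, we give a translation that needs no declarations. An individual that lies outside $\top_K$ is sent to $d_K$ by the concept

$$N_t=(\{t'\}\sqcap\top_K)\ \sqcup\ \bigl(\{d_K\}\sqcap\forall U.(\neg\{t'\}\sqcup\neg\top_K)\bigr).$$

**Definition 5 (Guarded *NdTerms*).** The translation $\tau_K$ is defined recursively.

- A concept name or role name $t$ is mapped to $t'$, guarded.
- $\{t_1,\dots,t_k\}$ is mapped to $N_{t_1}\sqcup\dots\sqcup N_{t_k}$.
- Every other constructor, including $\top$ and $\bot$, is applied to the translated arguments, and the result is guarded.
- An inclusion $X\sqsubseteq Y$ is mapped to $\tau_K(X)\sqsubseteq\tau_K(Y)$.
- $C(a)$ is mapped to $N_a\sqsubseteq\tau_K(C)$, and $R(a,b)$ to $N_a\sqsubseteq\exists\tau_K(R).N_b$.

We put $f_{\mathsf g}(\alpha,K)=\{\tau_K(\alpha)\}\cup\mathsf{Base}_K\cup\mathsf{Cx}(K)$.

Both functions are contextualizations, and for fixed $K$ both are computable in linear time. We can now state the main result.

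**Theorem 1 (Characterization).** *For a consistent annotation $K$, the following are equivalent.*

1. *$K$ has an infinite model.*
2. *$f_{\mathsf{nd}}$ is sound for $K$.*
3. *$f_{\mathsf g}$ is exact for $K$.*
4. *Some contextualization, computable or not, is sound and preserves inconsistencies for $K$ on all ontologies, finite or infinite.*
5. *Some computable contextualization is sound and preserves inconsistencies for $K$ on finite ontologies.*

Nothing is assumed about the signatures of the ontologies. Every model extensible annotation satisfies Item 1, and Example 1 shows that the converse fails. The rest of this section derives Items 2 and 3 from Item 1. The proof is completed in Sec. 6.

### 4.2 Soundness and Inconsistency Preservation

**Theorem 2 (Sizes of models).** *Let $f$ be $f_{\mathsf{nd}}$ or $f_{\mathsf g}$. Then $f(O,K)$ has a model of size $\kappa$ if and only if $K$ has a model of size $\kappa$ and $O$ has a model of size at most $\kappa$. Hence $f$ preserves inconsistencies for every $K$, and is sound for every $K$ that has an infinite model.*

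The proof needs two lemmas. The first reads a context off a global interpretation, and the second writes contexts into one.

**Definition 6 (Local interpretation).** Let $\mathcal J\models\top_K(d_K)$, and let $D=\top_K^{\mathcal J_c}$. The interpretation $\mathcal J_K$ has domain $D$. It interprets a term $t$:

- as the concept $(t')^{\mathcal J_c}\cap D$;
- as the role $(t')^{\mathcal J_r}\cap D^2$;
- as the individual $(t')^{\mathcal J_u}$ if this element is in $D$, and as $d_K^{\mathcal J_u}$ otherwise.

**Lemma 3 (Translation).** *Let $\mathcal J\models\top_K(d_K)$. Then $\mathcal J\models\tau_K(\alpha)$ iff $\mathcal J_K\models\alpha$. If also $\mathcal J\models\mathsf{Decl}_K(\mathsf{Sig}(\alpha))$, then $\mathcal J\models\rho_K(\alpha)$ iff $\mathcal J_K\models\alpha$.*

*Proof.* If the individual $t'$ lies in $D$, the first disjunct of $N_t$ is its singleton and the second is empty. Otherwise the first is empty and the second is the singleton of $d_K$. In both cases, $N_t^{\mathcal J}$ is the singleton of the individual $t$ of $\mathcal J_K$.

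We show $\tau_K(X)^{\mathcal J}=X^{\mathcal J_K}$ by induction on the concept or role $X$. Names and nominals are immediate. For any other constructor, the translated arguments have the correct values by induction, so they are subsets of $D$ or $D^2$.

For an element of $D$ or a pair in $D^2$, membership in the result is then the same whether the constructor is evaluated over $D$ or over $\Delta^{\mathcal J}$. This is clear for $\top$, $\bot$, the Boolean operations, inverse and product. For restrictions, composition and closure, it holds because all successors and all intermediate points of paths lie in $D$. The guard removes every other element or pair. The claim for the four kinds of axioms follows.

Under the declarations, each $t'$ with $t\in\mathsf{Sig}(\alpha)$ has in $\mathcal J$ the three values that $t$ has in $\mathcal J_K$. The constructors that $\rho_K$ leaves unguarded are $\bot$, nominals, $\sqcup$, $\sqcap$, $\exists$, inverse, $\circ$ and $\times$. On arguments within $D$ or $D^2$, their results stay within $D$ or $D^2$. So the same induction applies to $\rho_K$. ∎

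In particular,

$$f_{\mathsf{nd}}(O,K)\ \text{ is equivalent to }\ f_{\mathsf g}(O,K)\cup\mathsf{Decl}_K(\mathsf{Sig}(O)). \tag{2}$$

**Lemma 4 (Embedding).** *Let $\mathcal H$ be an interpretation and $\mathfrak K$ a set of annotations. For each $K\in\mathfrak K$, let $\mathcal I^K$ be an interpretation with $|\mathcal I^K|\le|\mathcal H|$. By changing $\mathcal H$ only on contextual terms, one obtains an interpretation $\mathcal J$ such that, for all $K\in\mathfrak K$,*

$$\mathcal J\models\mathsf{Base}_K\cup\mathsf{Decl}_K(\mathsf N)\qquad\text{and}\qquad\mathcal J_K\cong\mathcal I^K .$$

*Proof.* Replace each $\mathcal I^K$ by an isomorphic copy whose domain is a subset of $\Delta^{\mathcal H}$. These subsets may overlap. Interpret the concept $\top_K$ as the domain of $\mathcal I^K$, and the individual $d_K$ as one of its elements. Give $\mathsf{ren}_K(t)$ the three values of $t$ in $\mathcal I^K$. No term is assigned twice, by the choice of vocabulary. Finally, let the two link roles consist of the pairs required by the link assertions. ∎

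*Proof (Theorem 2).* Let $\mathcal J\models f(O,K)$. Then $K$ has a model of size $|\mathcal J|$ by (1). By Lemma 3, $\mathcal J_K$ is a model of $O$, and its size is at most $|\mathcal J|$.

Conversely, let $\mathcal H\models\mathsf{Cx}(K)$ have size $\kappa$, and let $\mathcal I\models O$ have size at most $\kappa$. Lemma 4 gives $\mathcal J$ with $\mathcal J_K\cong\mathcal I$. It still satisfies $\mathsf{Cx}(K)$, which has no contextual term. It satisfies the rest of $f(O,K)$ by Lemma 3.

For soundness, Lemma 1 gives every consistent $O$ a countable model. This model is no larger than any infinite model of $K$. ∎

Whether $K$ has an infinite model can be decided by one consistency test. The ontology

$$O_\infty=\{\top\sqsubseteq\exists s.\top,\ \ \top\sqsubseteq{\leq}1\,s^-.\top,\ \ (\forall s^-.\bot)(b)\}$$

is consistent and has only infinite models. So $K$ has an infinite model iff $f_{\mathsf{nd}}(O_\infty,K)$ is consistent.

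### 4.3 Inference Preservation

Say that $\mathcal I$ *fits* $K$ if $K$ has a model of size at least $|\mathcal I|$.

**Theorem 3 (Consequences in a context).** *Let $f$ be $f_{\mathsf{nd}}$ or $f_{\mathsf g}$. Then $f(O,K)\models\tau_K(\beta)$ iff every model of $O$ that fits $K$ satisfies $\beta$. Consequently:*

1. *For every $K$, $f_{\mathsf g}$ preserves all entailments, and $f_{\mathsf{nd}}$ preserves the entailments $O\models O'$ with $\mathsf{Sig}(O')\subseteq\mathsf{Sig}(O)$.*
2. *If $K$ has an infinite model, both functions preserve non-entailments.*

*Proof.* If $\mathcal J\models f(O,K)$, then $\mathcal J_K$ is a model of $O$ that fits $K$. Conversely, by Lemmas 3 and 4, every model of $O$ that fits $K$ is isomorphic to $\mathcal J_K$ for some $\mathcal J\models f(O,K)$. Lemma 3 now gives the equivalence.

For Item 1, let $O\models O'$. Then $f(O,K)\models\tau_K(\beta)$ for all $\beta\in O'$. As $O$ is non-empty, $f(O,K)$ contains $\mathsf{Base}_K\cup\mathsf{Cx}(K)$. This proves the claim for $f_{\mathsf g}$, and (2) gives it for $f_{\mathsf{nd}}$.

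For Item 2, let $O\not\models\beta$ with $\beta\in O'$. By Lemma 1 there is a countable countermodel, and it fits $K$. So $f(O,K)\not\models\tau_K(\beta)$, whereas $f(O',K)\models\tau_K(\beta)$. ∎

## 5 Annotations in Multiple Contexts

It is suggested in [1] that a union of contextualized ontologies stays consistent when no ontology shares a term with any annotation. This fails even for model extensible annotations that are jointly consistent.

*Example 3.* Let $K_1=\{r(\mathbf a,c),\ (B\sqcup\forall U.\{c\})(c)\}$ and $K_2=\{r(\mathbf a,c),\ (\neg B)(c)\}$. Both are model extensible. The set $\mathsf{Cx}(K_1)\cup\mathsf{Cx}(K_2)$ is consistent, but all its models have size 1. So the union is inconsistent as soon as one context contains $(\neg\{e\})(b)$.

The correct condition concerns the annotations taken together. Let $\mathfrak K$ be a non-empty, possibly infinite set of annotations, with a non-empty ontology $O_K$ for each $K\in\mathfrak K$. Let $f$ be $f_{\mathsf{nd}}$ or $f_{\mathsf g}$, and let $M$ be an ontology without contextual terms. Put

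$$F=M\cup\bigcup_{K\in\mathfrak K}\bigl(f(O_K,K)\setminus\mathsf{Cx}(K)\bigr).$$

For $M=\bigcup_K\mathsf{Cx}(K)$, this is the union of the contextualized ontologies. A larger $M$ may also state relations between the anchors.

**Theorem 4 (Multiple contexts).**

1. *A model $\mathcal H$ of $M$ can be turned into a model of $F$ by changing only contextual terms iff every $O_K$ has a model of size at most $|\mathcal H|$.*
2. *$F$ is consistent for all choices of consistent ontologies $O_K$ iff $M$ has an infinite model.*
3. *If $M$ has an infinite model and all $O_K$ are consistent, then $F\models\tau_K(\beta)$ iff $O_K\models\beta$, for every $K\in\mathfrak K$ and every axiom $\beta$.*

*Proof.* If $\mathcal J\models F$, then $\mathcal J_K\models O_K$ by Lemma 3, and $|\mathcal J_K|\le|\mathcal J|$. Conversely, embed the given models into $\mathcal H$ by Lemma 4. The result still satisfies $M$, and it satisfies the rest of $F$ by Lemma 3. This proves Item 1.

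If $M$ has an infinite model, Item 1 and Lemma 1 make $F$ consistent. If it has none, take $O_K=O_\infty$. This proves Item 2.

In Item 3, the implication from right to left follows from Lemma 3. Suppose $O_K\not\models\beta$. Choose a countable countermodel for $K$, and countable models of the other ontologies. Embedding them all into an infinite model of $M$ gives a model of $F$ that violates $\tau_K(\beta)$. ∎

In two common situations, $\bigcup_K\mathsf{Cx}(K)$ has an infinite model.

- All assertions use only concept names and role names. It suffices to give every name its full extension over an infinite domain.
- Each annotation has an infinite model, and no two share a term other than $\mathbf a$. By Lemma 1, their models can be placed on a common countable domain.

Since the renamings are defined on all terms, a contextualized ontology can itself be annotated.

**Corollary 1 (Nested contexts).** *Let $f$ be $f_{\mathsf{nd}}$ or $f_{\mathsf g}$. Put $O^0=O$ and $O^j=f(O^{j-1},K_j)$ for $1\le j\le n$. Then $O^n$ is consistent iff there are cardinals $\kappa_0\le\dots\le\kappa_n$ such that $O$ has a model of size $\kappa_0$ and each $K_j$ has a model of size $\kappa_j$. If $f=f_{\mathsf g}$ and each $K_j$ has an infinite model, then $O\mapsto O^n$ preserves consistency, inconsistency, entailment and non-entailment.*

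*Proof.* Apply Theorems 2 and 3 once for each $j$. ∎

## 6 Other Approaches

The comparison in [1] considers the known reification techniques one at a time. Here we treat all contextualizations at once. The negative results use only (1) and the fact that $f$ works axiom by axiom.

**Theorem 5 (Impossibility).** *Let $K$ be a consistent annotation with no infinite model.*

1. *No contextualization is sound and preserves inconsistencies for $K$ on all ontologies.*
2. *No computable contextualization is sound and preserves inconsistencies for $K$ on finite ontologies, even on those without $R^+$.*

*Proof.* For Item 1, let $f$ preserve inconsistencies. For $m\ge1$ and $k\ge0$, let

$$\delta_m=(\exists r^+.A)(b_m),\qquad \gamma_{m,k}=(\underbrace{\forall r.\cdots\forall r.}_{k}\neg A)(b_m).$$

The ontology $O_m=\{\delta_m\}\cup\{\gamma_{m,k}\mid k\ge0\}$ is inconsistent, and so is $f(O_m,K)$. By Lemma 2, some finite subset of $f(O_m,K)$ has no model of size at most $m$. This subset lies in $f(O'_m,K)$ for some finite non-empty $O'_m\subseteq O_m$.

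Let $O=\bigcup_m O'_m$, and for each $m$ choose $k_m$ with $\gamma_{m,k_m}\notin O'_m$. Take disjoint $r$-paths, the $m$-th starting at $b_m$ and having $k_m$ edges, and let $A$ hold exactly at their last points. This is a model of $O$.

On the other hand, $f(O,K)$ contains every $f(O'_m,K)$, so it has no finite model. By (1), it has no infinite model either. Hence $f$ is not sound.

For Item 2, suppose that such an $f$ exists. By (1), a finite $O$ is consistent iff the finite ontology $f(O,K)$ has a finite model. So consistency of finite ontologies without $R^+$ is recursively enumerable.

We refute this by the standard encoding of tilings. Given a finite set of Wang tiles, take a concept name $A_i$ for each tile, axioms saying that the $A_i$ partition $\top$, and

$$\top\sqsubseteq\exists h.\top\sqcap\exists v.\top\sqcap{\leq}1\,h.\top\sqcap{\leq}1\,v.\top,\qquad h\circ v\sqsubseteq v\circ h,$$

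$$A_i\sqsubseteq\forall h.\Bigl(\bigsqcup_{j\text{ fits right of }i}A_j\Bigr)\sqcap\forall v.\Bigl(\bigsqcup_{j\text{ fits above }i}A_j\Bigr).$$

A tiling of $\mathbb N^2$ gives a model. In any model, $h$ and $v$ are commuting total functions, so the tiles at the points $h^pv^q(x)$, for a fixed $x$, form a tiling of $\mathbb N^2$.

The existence of a tiling is undecidable [14], and its non-existence is recursively enumerable by König's lemma. So existence is not recursively enumerable, a contradiction. ∎

*Proof (Theorem 1).* Item 1 implies Items 2 and 3 by Theorems 2 and 3. Each of Items 2 and 3 implies Items 4 and 5, because $f_{\mathsf{nd}}$ and $f_{\mathsf g}$ are computable and preserve inconsistencies. Each of Items 4 and 5 implies Item 1 by Theorem 5. ∎

The same criterion governs efficient contextualization of the decidable logic $\mathcal{ALCQIO}$.

**Corollary 2.** *Let $K$ be a consistent annotation without $R^+$. Some polynomial-time contextualization is sound and preserves inconsistencies for $K$ on finite $\mathcal{ALCQIO}$ ontologies iff $K$ has an infinite model.*

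*Proof.* If $K$ has an infinite model, use $f_{\mathsf{nd}}$. Otherwise, since $K$ is first-order, compactness bounds the sizes of its models by some $m$.

A polynomial-time $f$ would then put consistency of $\mathcal{ALCQIO}$ ontologies in NP: guess an interpretation of size at most $m$ for the terms of $f(O,K)$, and evaluate the axioms. But this problem is NExpTime-hard [15], and NP differs from NExpTime by the nondeterministic time hierarchy theorem. ∎

We finally determine what can be saved when $K$ has only finite models and computability is not required. A *consequence relation* on a set $\mathcal A$ of axioms is a relation $\vdash$ such that $O\mapsto\{\beta\in\mathcal A\mid O\vdash\beta\}$ is a closure operator on the subsets of $\mathcal A$. It is *finitary* if every consequence of $O$ follows from a finite subset of $O$.

**Theorem 6 (Fragments).** *Let $K$ be a consistent annotation with no infinite model. Let $\mathcal A$ be a set of axioms containing $\top\sqsubseteq\top$ and $\top\sqsubseteq\bot$. Some finite-valued contextualization is exact for $K$ on the subsets of $\mathcal A$ if and only if one of the following holds:*

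1. *the models of $K$ have bounded size, and entailment on $\mathcal A$ is finitary;*
2. *the models of $K$ have unbounded size, and entailment on $\mathcal A$ is the intersection of countably many finitary consequence relations.*

Sufficiency in the first case is essentially Jeřábek's theorem that every finitary consequence relation on a countable set translates conservatively into propositional logic [12, Theorem 2.4]. Our proof adapts his recursion, and uses the size of the domain to choose among countably many such translations.

*Proof.* *Necessity.* Let $f$ be finite-valued and exact. Write $O\vdash_m\beta$ if every model of $f(O\cup\{\top\sqsubseteq\top\},K)$ of size at most $m$ satisfies $f(\beta,K)$. This is a consequence relation because $f$ works axiom by axiom. It is finitary by Lemma 2.

By exactness and (1), entailment on $\mathcal A$ is the intersection of the relations $\vdash_m$. It equals $\vdash_m$ if $m$ bounds the sizes of the models of $K$.

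*Sufficiency.* Let entailment on $\mathcal A$ be the intersection of finitary consequence relations $\vdash_1,\vdash_2,\dots$. In the first case, take them all equal to entailment. Enumerate $\mathcal A$ without repetition as $\alpha_1,\alpha_2,\dots$, and identify its subsets with sequences of bits.

Let $S_m$ consist of the set of valid axioms of $\mathcal A$, together with all sets that omit $\top\sqsubseteq\bot$ and are closed under $\vdash_j$ for some $j\le m$. Since each $\vdash_j$ is finitary, $S_m$ is closed in the product topology. The sets $S_m$ are non-empty and increase with $m$. Their union $S$ has two properties.

(a) Every $X\in S$ is consistent and contains all its consequences in $\mathcal A$. This holds because each $\vdash_j$ includes entailment and $X$ omits $\top\sqsubseteq\bot$.

(b) If $O\not\models\beta$, then some $X\in S$ includes $O$ and omits $\beta$. To see this, choose $j$ with $O\nvdash_j\beta$ and let $X$ be the $\vdash_j$-closure of $O$. It omits $\beta$, so it also omits $\top\sqsubseteq\bot$, which entails $\beta$.

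For a bit sequence $x$, define $y=\pi_m(x)$ recursively. Put $y_n=x_n$ if $y_1\dots y_{n-1}x_n$ is a prefix of a member of $S_m$, and $y_n=1-x_n$ otherwise. Every prefix of $y$ is then a prefix of a member of $S_m$, so $y\in S_m$ by closedness. Moreover, $\pi_m$ fixes every member of $S_m$.

The bit $y_n$ depends only on $x_1,\dots,x_n$ and on the set of prefixes of length $n$ of members of $S_m$. These finite sets increase with $m$, so they are constant from some $m_n$ on.

Let $u=\mathfrak A(K)$, and let $P_1,P_2,\dots$ be distinct contextual terms. For an interpretation $\mathcal J$, put $x^{\mathcal J}_i=1$ iff $\mathcal J\models P_i(u)$. The assertion $({\leq}k\,U.\top)(u)$ holds iff $|\mathcal J|\le k$. Hence there is a Boolean combination $C_n$ of $P_1,\dots,P_n$ and the concepts ${\leq}k\,U.\top$ with $k\le m_n$ such that, for all finite $\mathcal J$,

$$\mathcal J\models C_n(u)\quad\text{iff}\quad\alpha_n\in\pi_{|\mathcal J|}(x^{\mathcal J}).$$

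Define

$$f(\alpha_n,K)=\{C_n(u)\}\cup\{t\sqsubseteq t\mid t\in\mathsf{Sig}(\alpha_n)\}\cup\mathsf{Cx}(K),$$

and let $f$ agree with $f_{\mathsf g}$ on all other arguments. The valid inclusions $t\sqsubseteq t$ only serve to meet Definition 2.

For a model $\mathcal J$ of $\mathsf{Cx}(K)$, the set $X_{\mathcal J}=\{\alpha\in\mathcal A\mid\mathcal J\models f(\alpha,K)\}$ equals $\pi_{|\mathcal J|}(x^{\mathcal J})$, so it lies in $S$. Conversely, let $X\in S$. There is a model $\mathcal J$ of $\mathsf{Cx}(K)$ with $X\in S_{|\mathcal J|}$: in the first case all $S_m$ are equal, and in the second case there are arbitrarily large models. Reinterpreting the $P_i$ so that $x^{\mathcal J}=X$ gives $X_{\mathcal J}=X$.

Thus, for non-empty $O\subseteq\mathcal A$, the ontology $f(O,K)$ is consistent iff some member of $S$ includes $O$. It entails $f(\beta,K)$ iff every such member contains $\beta$. By (a) and (b), these conditions say that $O$ is consistent and that $O\models\beta$, respectively. ∎

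*Example 4.* The three kinds of annotation in Example 1 support strictly different fragments.

- Axioms without $R^+$ are first-order, so their entailment is finitary. They can be contextualized exactly under every consistent annotation.
- Consider $O_1\cup\{\top\sqsubseteq\top,\top\sqsubseteq\bot\}$, with $O_1$ as in the proof of Theorem 5. Entailment on this set is not finitary. However, every non-entailment has a single finite path as a countermodel. So entailment is the intersection, over all $m$, of entailment in size at most $m$, and these relations are finitary by Lemma 2. This set needs models of $K$ of unbounded size, but no infinite one.
- The full language needs an infinite model, by Theorem 5.

The construction also shows that computability cannot be dropped from Item 5 of Theorem 1. Let $\mathcal A$ be the set of all axioms, and let every $\vdash_j$ mean "is entailed by a finite subset of". Then $S$ is closed under entailment from finite sets, its members omit $\top\sqsubseteq\bot$, and (b) holds for finite $O$. So the resulting function is exact on finite ontologies.

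## 7 Discussion and Future Work

The obstacle in Theorem 5 is that Definition 2 copies the annotation literally. It disappears if the annotation may be guarded too.

To see this, let $M=\bigcup_K\mathsf{Cx}(K)$ be consistent, and reserve two further anchor terms $W$ and $w$. Define $\tau_0$ like $\tau_K$, with $W$ and $w$ in place of $\top_K$ and $d_K$, and with no renaming. Put

$$M^\circ=\{W(w)\}\cup\{W(t)\mid t\in\mathsf{Sig}(M)\}\cup\{\tau_0(\alpha)\mid\alpha\in M\}.$$

The first claim of Lemma 3 holds for $\tau_0$ with the same proof. Take a model of $M$, interpret $W$ as its domain, and add infinitely many new elements. The result is an infinite model of $M^\circ$, so Items 2 and 3 of Theorem 4 apply with $M^\circ$ in place of $M$. Moreover, $M^\circ$ still entails every assertion of $M$ whose concept or role is a name. This encoding falls outside Definition 2, but it needs no hypothesis beyond consistency.

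Two questions remain. First, $f_{\mathsf g}$ uses role intersection and concept products, so its output is generally not in OWL 2 DL. We do not know whether an efficient exact contextualization can stay within OWL 2 DL. Second, our contexts do not exchange knowledge. Axioms that constrain the link roles would connect the local interpretations, and a criterion for that setting would have to involve more than the sizes of models.
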